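# A Short Proof of the Exactness Condition for Convex Alternating Structure Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task learning can couple its tasks through a shared feature subspace of dimension $h$. Chen, Tang, Liu and Ye (2009) relax a non-convex formulation of this kind, iASO, to a convex one. Their main theorem says that a solution of the relaxation yields a global solution of iASO when its singular values satisfy $\sigma_h/\sigma_{h+1}\ge 1+1/\eta$, where $\eta>0$ is the ratio of the two regularization parameters. We prove this theorem by one comparison of signs and one completed square, without reducing the relaxation to a problem on eigenvalues. We also give short, independent proofs for their algorithm, cASO. Its structure update reduces to a scalar program, and for every finite convex loss its iterates approach the set of minimizers, with objective error $O(1/k)$.

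## 1. Introduction

When several prediction tasks are related, a representation learned from all of them can make up for scarce data in each. Ando and Zhang (2005) model the relation by a common low-dimensional subspace, which leads to the non-convex problem of alternating structure optimization (ASO). Convex models have been built on shared features (Argyriou et al., 2008), on clusters of tasks (Jacob et al., 2008), and on general structure penalties (Ciliberto et al., 2015).

Chen et al. (2009) introduce a regularized variant of ASO (iASO), a convex relaxation of it, and an alternating algorithm (cASO) for the relaxation. Their analysis culminates in Theorem 5.1, by which a gap in the singular values makes the relaxation exact. Its proof has four stages:

1. bound partial sums of diagonal entries by partial sums of eigenvalues;
2. optimize over an orthogonal matrix to obtain a scalar program;
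3. order the solution of that program;
4. show by perturbation and contradiction that the solution has entries $0$ and $1$.

The closest later work is that of McDonald et al. (2014; 2016) on the cluster norm, whose square is the relaxed regularizer up to scaling and transposition. The gap condition can be read off from their formula for this norm. That route also passes to singular values, and then solves the scalar program with a Lagrange multiplier. A third route is to check first-order optimality, using the convexity and the gradient of the trace of an inverse together with Ky Fan's maximum principle (Fan, 1949; Overton & Womersley, 1993).

In this paper, we prove the theorem at full strength by comparing two objective values directly (Section 5). The proof needs no scalar program, majorization, multiplier, derivative or convexity. Its two ingredients are classical. The first is comparison with a threshold, as in the Neyman–Pearson lemma and the usual proof of Fan's principle. The second is the inequality $\operatorname{tr}(BA^{-1}B)\ge\operatorname{tr}(B)$ for positive definite matrices of equal trace, which underlies the feature update of Argyriou et al. (2008). Our contribution is to observe that the first reduces the theorem to the second.

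Section 4 treats the other two theorems of Chen et al., which concern cASO. We keep their theorem numbers. Section 5 does not depend on Section 4.

**Notations.** We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, $\|X\|^2=\langle X,X\rangle$, and $\preceq$ for the semidefinite order on symmetric matrices. For $U\in\mathbb R^{d\times m}$, let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, extended by zeros. Let $p_1,\dots,p_d$ be any corresponding orthonormal basis of left singular vectors, so that $UU^T=\sum_i\sigma_i^2p_ip_i^T$.

## 2. Multi-Task Learning Framework

Task $\ell\in\{1,\dots,m\}$ has samples $(x_i^\ell,y_i^\ell)\in\mathbb R^d\times\{-1,1\}$, $1\le i\le n_\ell$, and a weight vector $u_\ell$. For a real-valued loss $L$, the empirical risk of $U=[u_1,\dots,u_m]$ is
$$
\mathcal L(U)=\sum_{\ell=1}^m\frac1{n_\ell}\sum_{i=1}^{n_\ell}L(u_\ell^Tx_i^\ell,y_i^\ell).
$$
Fix $\alpha,\beta>0$ and an integer $1\le h\le d$. The iASO problem, with variables $U$, $v_\ell\in\mathbb R^h$ and $\Theta\in\mathbb R^{h\times d}$, is
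$$
(\mathrm F_0)\qquad \min_{U,\{v_\ell\},\ \Theta\Theta^T=I}\ \mathcal L(U)+\sum_{\ell=1}^m\left(\alpha\|u_\ell-\Theta^Tv_\ell\|^2+\beta\|u_\ell\|^2\right).
$$

## 3. The Convex Formulation

This section recalls the relaxation of Chen et al. (2009). Put $\eta=\beta/\alpha$ and $c=\alpha\eta(1+\eta)$, and define
$$
R(U,M)=\operatorname{tr}\left(U^T(\eta I+M)^{-1}U\right),\qquad J(U,M)=\mathcal L(U)+cR(U,M).
$$
The best $v_\ell$ in $\mathrm F_0$ is $\Theta u_\ell$. With $P=\Theta^T\Theta$, the penalty of task $\ell$ then becomes
$$
\alpha\,u_\ell^T\left((1+\eta)I-P\right)u_\ell=c\,u_\ell^T(\eta I+P)^{-1}u_\ell,
$$
since the matrices of these two quadratic forms agree on the range and on the kernel of the projection $P$. Thus $\mathrm F_0$ is equivalent to
$$
(\mathrm F_1)\qquad\min_{U,\ \Theta\Theta^T=I}J(U,\Theta^T\Theta).
$$
Every such $\Theta^T\Theta$ belongs to $\mathcal M=\{M: 0\preceq M\preceq I,\ \operatorname{tr}(M)=h\}$. The relaxation is
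$$
(\mathrm F_2)\qquad\min_{U,\ M\in\mathcal M}J(U,M).
$$
For $M\in\mathcal M$ and $A=\eta I+M$, the definitions give
$$
R(U,M)=\sum_{i=1}^d\sigma_i^2\,p_i^TA^{-1}p_i \tag{1}
$$
and
$$
\frac1{1+\eta}I\preceq A^{-1}\preceq\frac1\eta I. \tag{2}
$$

## 4. Convex Alternating Structure Optimization

In this section $L$ is convex in its first argument. Starting from $M_0\in\mathcal M$, the cASO algorithm repeats
$$
U_{k+1}\in\arg\min_UJ(U,M_k),\qquad M_{k+1}\in\arg\min_{M\in\mathcal M}R(U_{k+1},M). \tag{3}
$$
The finite convex function $\mathcal L$ is continuous and has an affine lower bound, and $cR(U,M)\ge\beta\|U\|^2$ by Eq. (2). Hence $J$ has compact sublevel sets in $\mathbb R^{d\times m}\times\mathcal M$, and the minima in $\mathrm F_2$ and Eq. (3) are attained.

### 4.1. Computation of the Structure Update

Given $U$ of rank $q$, consider the program
$$
\min_{\gamma\in[0,1]^d}\ \sum_{i=1}^d\frac{\sigma_i^2}{\eta+\gamma_i}\qquad\text{subject to}\qquad\sum_{i=1}^d\gamma_i=h. \tag{4}
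$$

**Theorem 4.1.** *If $\gamma^*$ solves Eq. (4), then $\sum_i\gamma_i^*p_ip_i^T$ minimizes $R(U,\cdot)$ over $\mathcal M$, and the two minimum values agree. If $h\le q$, adding the constraints $\gamma_i=0$ for $i>q$ does not change the minimum.*

*Proof.* For $M\in\mathcal M$, the numbers $\gamma_i=p_i^TMp_i$ are feasible in Eq. (4). With $A=\eta I+M$, the Cauchy–Schwarz inequality gives $(p_i^TA^{-1}p_i)(p_i^TAp_i)\ge1$. Hence, by Eq. (1),
$$
R(U,M)\ge\sum_i\frac{\sigma_i^2}{\eta+\gamma_i}\ge\sum_i\frac{\sigma_i^2}{\eta+\gamma_i^*}=R\Big(U,\sum_i\gamma_i^*p_ip_i^T\Big),
$$
and the last matrix lies in $\mathcal M$. If $h\le q$, the first $q$ coordinates have room for all the weight, and moving it there cannot increase the objective. ∎

Chen et al. state the version with $q$ variables, which is feasible exactly when $h\le q$.

### 4.2. Convergence Analysis

For convergence, Chen et al. refer to arguments of Argyriou and coauthors. Ciliberto et al. (2015) treat related models through a theorem of Tseng (2001), and Beck (2015) proves $O(1/k)$ rates for alternating minimization. We use the device of Nesterov (2013) and Mairal (2013), which compares the next iterate with a point between the current iterate and a minimizer. Here it amounts to expanding a quadratic.

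**Theorem 4.2.** *Let $L$ be finite and convex in its first argument, and let $(U^*,M^*)$ solve $\mathrm F_2$. Every sequence generated by Eq. (3) satisfies*
$$
\varepsilon_k:=J(U_k,M_k)-J(U^*,M^*)\le\frac{4\alpha\|U^*\|^2}{k+3}\qquad(k\ge1).
$$
*The distance from $(U_k,M_k)$ to the set of global minimizers tends to zero. In particular, the sequence converges to the global minimizer when that is unique.*

*Proof.* Write $R_k=R(U_k,M_k)$, $R^*=R(U^*,M^*)$ and $C=\alpha\|U^*\|^2$. By Eq. (2),
$$
c\left(R(U^*,M)-R^*\right)\le C\qquad(M\in\mathcal M). \tag{5}
$$
Since $J(U_1,M_1)\le J(U^*,M_0)$, this gives $\varepsilon_1\le C$.

For $k\ge1$, put $A_k=\eta I+M_k$, $A_*=\eta I+M^*$ and $Z=A_k^{-1}U_k$. The derivative of $R(U_k,\cdot)$ at its minimizer $M_k$ in the direction $M^*-M_k$ is $R_k-\langle Z,A_*Z\rangle$, so this number is nonnegative. Expanding $\|A_*^{1/2}Z-A_*^{-1/2}U^*\|^2\ge0$ therefore gives
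$$
2\langle Z,U^*\rangle\le\langle Z,A_*Z\rangle+R^*\le R_k+R^*.
$$
For $W=(1-t)U_k+tU^*$ with $t\in[0,1]$, it follows that
$$
\begin{aligned}
R(W,M_k)&=(1-t)^2R_k+2t(1-t)\langle Z,U^*\rangle+t^2R(U^*,M_k)\\
&\le(1-t)R_k+tR^*+t^2\left(R(U^*,M_k)-R^*\right).
\end{aligned}
$$
Since $J(U_{k+1},M_{k+1})\le J(W,M_k)$, the convexity of $\mathcal L$ and Eq. (5) yield
$$
\varepsilon_{k+1}\le(1-t)\varepsilon_k+t^2C.
$$
Taking $t=2/(k+3)$ gives, by induction, $\varepsilon_{k+1}\le4C(k+2)/(k+3)^2\le4C/(k+4)$.

The iterates thus lie in a compact sublevel set, and by continuity all their accumulation points are minimizers. This proves the remaining claims. ∎

Chen et al. speak of "the" global minimizer, but $\mathrm F_2$ can have many (Section 6). In that case we prove convergence to the set of minimizers, and do not claim that the sequence selects one of them.

## 5. Recovery of an Optimal Solution to iASO

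We turn to the main theorem. We write the condition $\sigma_h/\sigma_{h+1}\ge1+1/\eta$ in a form that also allows zero singular values:
$$
\frac{\sigma_h}{1+\eta}\ \ge\ \frac{\sigma_{h+1}}{\eta}. \tag{6}
$$
The following lemma uses only Eqs. (1) and (2).

**Lemma 5.1.** *Let $U$ satisfy Eq. (6), and put $P=\sum_{i\le h}p_ip_i^T$ and $\tau=\sigma_h/(1+\eta)$. Then, for every $M\in\mathcal M$,*
$$
R(U,M)-R(U,P)\ \ge\ \tau^2\left\|(\eta I+M)^{-1/2}(P-M)\right\|^2 .
$$

*Proof.* Let $A=\eta I+M$ and $B=\eta I+P$. Then $Bp_i=b_ip_i$, with $b_i=1+\eta$ for $i\le h$ and $b_i=\eta$ for $i>h$. Put $\delta_i=p_i^TA^{-1}p_i-1/b_i$.

By Eqs. (2) and (6), the numbers $\delta_i$ and $\sigma_i^2-\tau^2b_i^2$ are both nonnegative for $i\le h$ and both nonpositive for $i>h$. Hence, by Eq. (1),
$$
R(U,M)-R(U,P)=\sum_i\sigma_i^2\delta_i\ \ge\ \tau^2\sum_ib_i^2\delta_i=\tau^2\operatorname{tr}\left(BA^{-1}B-B\right).
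$$
Since $\operatorname{tr}(A)=\operatorname{tr}(B)$, the last trace equals $\operatorname{tr}(BA^{-1}B-2B+A)=\|A^{-1/2}(B-A)\|^2$. ∎

**Theorem 5.1.** *Let $L$ be any real-valued loss, let $(U^*,M^*)$ solve $\mathrm F_2$, and suppose that the singular values of $U^*$ satisfy Eq. (6). Let $\Theta^*=[p_1,\dots,p_h]^T$ be formed from the leading left singular vectors of $U^*$. Then $(U^*,\Theta^*)$ is a global solution of $\mathrm F_1$, and with $v_\ell=\Theta^*u_\ell^*$ it solves $\mathrm F_0$. The three problems have the same optimal value. If also $\sigma_h>0$, then $M^*=\Theta^{*T}\Theta^*$.*

*Proof.* For every feasible point $(U,\Theta)$ of $\mathrm F_1$, Lemma 5.1 and the optimality of $(U^*,M^*)$ give
$$
J(U^*,\Theta^{*T}\Theta^*)\le J(U^*,M^*)\le J(U,\Theta^T\Theta).
$$
So $(U^*,\Theta^*)$ is optimal. Taking $(U,\Theta)=(U^*,\Theta^*)$ gives equality throughout. If $\sigma_h>0$, the square in Lemma 5.1 must then vanish, so $M^*=\Theta^{*T}\Theta^*$. ∎

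Each constraint of the relaxation has one role in Lemma 5.1. The bound $M\preceq I$ fixes the sign of $\delta_i$ for $i\le h$, the bound $M\succeq0$ fixes it for $i>h$, and the trace constraint completes the square. The constant $1+1/\eta$ is the ratio of the two eigenvalues $1+\eta$ and $\eta$.

## 6. An Example

One instance shows that $\mathrm F_2$ can have many minimizers and that the constant in Theorem 5.1 cannot be lowered. Fix any $\eta>0$, and take $d=m=2$, $h=1$, $\beta=1$ and $\alpha=1/\eta$, so that $c=1+\eta$. Give task $\ell$ a single sample, the $\ell$-th coordinate vector with label $1$, and use the hinge loss.

Then $\mathcal L(U)\ge2-\operatorname{tr}(U)$, with equality when the diagonal entries of $U$ are at most $1$. With $A=\eta I+M$, completing the square gives
$$
J(U,M)\ \ge\ 2-\frac{1+2\eta}{4c}+c\left\|A^{-1/2}\Big(U-\frac{A}{2c}\Big)\right\|^2 .
$$
Equality holds at $U=A/(2c)$, whose diagonal entries are at most $1/2$. The solutions of $\mathrm F_2$ are therefore exactly the pairs $\big((\eta I+M)/(2c),M\big)$ with $M\in\mathcal M$.

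The solutions of $\mathrm F_1$ correspond to the pairs in which $M$ is a projection, and all of these have $\sigma_1/\sigma_2=1+1/\eta$. For $M=\operatorname{diag}(\gamma,1-\gamma)$ with $1/2\le\gamma<1$, the ratio
$$
\frac{\sigma_1}{\sigma_2}=\frac{\eta+\gamma}{\eta+1-\gamma}
$$
takes every value in $[1,1+1/\eta)$. The corresponding $U$ is part of a solution of $\mathrm F_2$ but of no solution of $\mathrm F_1$.

## 7. Conclusion and Future Work

We have derived the exactness theorem of Chen et al. (2009) from a comparison of signs and a completed square, under their gap condition and with no convexity assumption on the loss. Separate short arguments give the structure update of cASO and, for finite convex losses, its convergence to the set of minimizers. We leave open whether the iterates always converge to a single point when that set has more than one element.
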